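# On the Limit of Approximability of K-Means and Given J-Centers in Spaces of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the partition of a finite set of points in Euclidean space into $K+J$ non-empty clusters with the least sum of squared distances to the cluster centers. Here $J$ centers are given, the other $K$ are centroids, and both $K$ and $J$ are part of the input. Kel'manov and Khandeev solved this problem exactly in polynomial time on a line. We show that in three dimensions it is NP-hard even to approximate it within any constant ratio below $1+2/(3e)\approx1.245$. For every $\delta>0$, the ratio $1+1/e-\delta$ is NP-hard to achieve in some fixed dimension depending on $\delta$. The last bound is tight: for every fixed dimension and $\delta>0$, we give a randomized polynomial algorithm with ratio $1+1/e+\delta$.

**Keywords:** Minimum Sum-of-Squares Clustering · Given centers · Fixed dimension · Inapproximability · Approximation algorithm

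## 1 Introduction

This paper deals with the problem *K-Means and Given J-Centers*. Kel'manov and Khandeev [1] proved its polynomial solvability on a line and asked for efficient algorithms with guaranteed accuracy beyond this case. Our aim is to find out how much of their result survives when the line is replaced by a space of fixed dimension.

The classical *K-Means* problem has a polynomial-time approximation scheme (PTAS) in every fixed dimension, so one might expect the same here. We prove that, unless P = NP, there is no PTAS already in $\mathbb R^3$. We also show that, unless NP ⊆ BPP, the infimum of the ratios that randomized polynomial algorithms can guarantee in all fixed dimensions is exactly $1+1/e$.

Section 2 states the problem and reviews related work. Section 3 collects properties of the objective function. The lower bounds are proved in Sect. 4, and the matching algorithm is justified in Sect. 5.

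## 2 Problem Formulation, Known Results and Related Problems

**Problem 1 (K-Means and Given J-Centers [1]).** *Given* an $N$-element set $\mathcal Y\subset\mathbb R^d$, a positive integer $K$, and a set $C=\{c_1,\dots,c_J\}\subset\mathbb R^d$. *Find* a partition of $\mathcal Y$ into non-empty clusters $\mathcal C_1,\dots,\mathcal C_K,\mathcal D_1,\dots,\mathcal D_J$ minimizing

$$F=\sum_{k=1}^K\sum_{y\in\mathcal C_k}\|y-\overline y(\mathcal C_k)\|^2+\sum_{j=1}^J\sum_{y\in\mathcal D_j}\|y-c_j\|^2,$$

where $\overline y(\mathcal C_k)$ is the centroid of $\mathcal C_k$.

We assume rational coordinates, $J\ge1$ and $N\ge K+J$. The optimal value is denoted by $F^*$, and the clusters $\mathcal C_k$ are called *free*.

For $d=1$, the algorithm of [1] solves Problem 1 in $\mathcal O(KJN^2)$ time. The general case is strongly NP-hard [2]. NP-hardness for $d=2$ follows from that of planar *K-Means* [3] by adding one remote point with a given center on it. A 2-approximation is known for the two-cluster problem [4]. We know of no earlier inapproximability bound for Problem 1 in fixed dimension.

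In fixed dimension, *K-Means* has a PTAS [5,6], and the best running time of such schemes is studied in [7,8]. The scheme of [7] also handles penalties for unserved points. It therefore covers the relaxation of Problem 1 in which the $\mathcal D_j$ may be empty. Filling the given clusters by a minimum-cost matching then yields the ratio $2+\delta$ (see (3) below). This is the best guarantee for arbitrary $K$ and $J$ that we can derive from earlier work. For a different problem, fair *K-Means* with fractional assignments, the threshold in fixed dimension was recently shown to be 3 [9].

Our proofs borrow several ideas. Densely sampled segments in $\mathbb R^3$, along which motion is almost free under squared distances, were used for the traveling salesman problem in [10]. Reductions from covering to location problems go back to [11]. The algorithm uses the deletion of a few non-isolated centers [5] and random bands of scales with shifted grids [6]. It also uses a reference solution to repair what the grids cut [7], and the continuous greedy method [12] with a guessed linear term [13].

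## 3 Auxiliary Statements: Properties of the Objective Function

For a vector $t=(t_y)_{y\in\mathcal Y}\ge0$, put

$$\Psi(t)=\min_\mu\Big\{\sum_{j=1}^J\|\mu(j)-c_j\|^2+\sum_{y\notin\operatorname{im}\mu}t_y\Big\},$$

where $\mu$ ranges over injections $\{1,\dots,J\}\to\mathcal Y$. This is an assignment problem, so $\Psi$ is computable in polynomial time. Linear programming duality gives

$$\Psi(t)=\max\Big\{\sum_y\beta_y+\sum_jp_j:\ \ \beta_y\le t_y,\ \ \beta_y+p_j\le\|y-c_j\|^2\ \text{ for all }y,j\Big\}.\tag{1}$$

With $x_+=\max(x,0)$, the definition of $\Psi$ implies

$$\Psi(t')\le\Psi(t)+\sum_y(t'_y-t_y)_+.\tag{2}$$

Let $M=\Psi(0)$ be the least cost of matching the given centers to distinct points. For a finite set $X$, take $t_y=\operatorname{dist}^2(y,X\cup C)$ and put $G(X)=\Psi(t)$ and $A(X)=\sum_yt_y$. Then

$$\max\{A(X),M\}\le G(X)\le A(X)+M.\tag{3}$$

**Lemma 1.** *We have $F^*=\min_{|X|\le K}G(X)$; in particular, $M\le F^*$. From any $X$ with $|X|\le K$, a feasible partition with $F\le G(X)$ can be found in polynomial time.*

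*Proof.* The centroids of the free clusters of a feasible partition form a set $X$ with $G(X)\le F$.

Conversely, given $X$, take an optimal $\mu$ and send the unmatched points to their nearest centers in $X\cup C$. All $\mathcal D_j$ are then non-empty. While there are fewer than $K$ non-empty free clusters, some cluster has at least two points, since $N\ge K+J$. Make one of these points a new free cluster. Finally, replace the free centers by centroids. No step increases the cost. ∎

The next lemma is a form of the classical substitution property of assignments [14]. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Lemma 2.** *The function $H(t)=M+\sum_yt_y-\Psi(t)$ is nondecreasing, $H(0)=0$, and*

$$H(t\vee t')+H(t\wedge t')\le H(t)+H(t').$$

*If $t_y\le\operatorname{dist}^2(y,C)$ for all $y$, then $H(t)\le M$.*

*Proof.* Monotonicity follows from (2). Let $(\beta,p)$ and $(\beta',p')$ be optimal in (1) for $t$ and $t'$. Then $(\beta\vee\beta',p\wedge p')$ is feasible for $t\vee t'$, and $(\beta\wedge\beta',p\vee p')$ is feasible for $t\wedge t'$. Hence $\Psi(t\vee t')+\Psi(t\wedge t')\ge\Psi(t)+\Psi(t')$, which gives the inequality. Under the last hypothesis, $\Psi(t)\ge\sum_yt_y$. ∎

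We also need the sampling argument of [15].

**Lemma 3.** *Let $1/\varepsilon$ be a positive integer. Let $\mathcal X$ be the set of means of all multisets of $1/\varepsilon$ points of $\mathcal Y$, with the points of $C$ removed. Then some $O\subseteq\mathcal X$ satisfies $|O|=K$ and $G(O)\le(1+\varepsilon)F^*$.*

*Proof.* Replace the centroid of each optimal free cluster by the mean of $1/\varepsilon$ independent uniform samples from that cluster. In expectation, this multiplies the cost of the cluster by $1+\varepsilon$. Fix an outcome that is no worse than the expectation, discard the centers lying in $C$, and pad the set with points of $\mathcal Y\setminus C$. ∎

## 4 Inapproximability of the Problem in Fixed Dimension

**Theorem 1.** *Let $\delta>0$.*

(1) *For every fixed $d\ge3$, it is NP-hard to approximate Problem 1 within the ratio $1+2/(3e)-\delta$.*

(2) *There is $d_0(\delta)$ such that, for every fixed $d\ge d_0(\delta)$, it is NP-hard to approximate Problem 1 within the ratio $1+1/e-\delta$.*

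*Both statements hold for pairwise distinct points and centers whose coordinates are integers bounded by a polynomial in $N$.*

We use Feige's theorem [16] for sets of equal constant size; see [17, Sect. 2] for this form.

*For every $\varepsilon>0$ there is a constant $B$ such that, given $B$-element subsets $S_1,\dots,S_m$ of $\{1,\dots,n\}$ with $n=kB$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ of the sets partition $\{1,\dots,n\}$.*
- *NO: any $k$ of the sets leave at least $(1/e-\varepsilon)n$ elements uncovered.*

We may assume that $m>k$ and that $n$ exceeds any prescribed constant.

*Proof of Theorem 1.* We describe one scheme and then realize it by two layouts. At first we allow points and centers to coincide. Formula (1) and Lemma 1 remain valid in this setting.

**The scheme.** A *wire* is a connected finite union of axis-parallel segments with integer endpoints. A layout consists of disjoint wires, including a wire $W_v$ for each element $v$, and of points $a_1,\dots,a_m$. These points are at distance at least 4 from each other and at distance $\rho<2$ from the union of the wires.

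Let $\lambda$ be the total length of the wires and put $T=n\lambda$. A *site* is a point of a wire whose coordinates are multiples of $1/T$. The instance has $K=m-k$ and consists of:

- $B$ input points and $B$ given centers at each site;
- one *extra* given center at one site of each $W_v$;
- a *pile* of $B$ input points at each $a_i$.

Note that $N-J=(m-k)B\ge K$.

*Upper bound in the YES case.* Let the piles of the $K$ sets outside the partition be the free clusters. For each set $S_i$ of the partition and each $v\in S_i$, choose a *route*: a sequence of distinct sites $x_1,\dots,x_r$ ending at the site of the extra center of $W_v$. Assign a point of the pile $a_i$ to a center at $x_1$, a point at $x_1$ to a center at $x_2$, and so on. The last center used is the extra one.

If every site lies on at most $B$ routes, these assignments can be made simultaneously. Equally many points and centers then remain at each site, and we match them at zero cost. Inside a wire, routes take steps of length $1/T$. All such steps together cost at most $n\cdot\lambda T\cdot T^{-2}=1$.

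*Lower bound in the NO case.* Let $|X|\le K$. Each point of $X$ is closer than $\rho$ to at most one pile. So there is a set $\mathcal I$ of $k$ indices with $\operatorname{dist}(a_i,X\cup C)\ge\rho$ for $i\in\mathcal I$. Call $v$ *covered* if $v\in\bigcup_{i\in\mathcal I}S_i$. Put $\beta_i=\rho^2$ for $i\in\mathcal I$ and $\beta_i=0$ otherwise.

Suppose that the wires have prices $p(W)\ge0$ such that, for all $W,W'$ and $i$,

$$|p(W)-p(W')|\le\operatorname{dist}^2(W,W'),\qquad\beta_i+p(W)\le\operatorname{dist}^2(a_i,W).\tag{4}$$

In (1), give the value $p(W)$ to the centers on $W$, the value $-p(W)$ to the points on $W$, and the value $\beta_i$ to the points of the $i$-th pile. This solution is feasible. The contributions of the sites cancel except for the extra centers, so

$$G(X)\ge\rho^2n+\sum_vp(W_v).\tag{5}$$

**The layout in $\mathbb R^3$.** Take

$$W_v=\big([0,4m]\times\{4v\}\times\{0\}\big)\cup\bigcup_{i:\,v\in S_i}\big(\{4i\}\times\{4v\}\times[0,2]\big),$$

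$$V_i=\{4i\}\times[0,4n]\times\{3\},\qquad a_i=(4i,-1,4).$$

The wires $V_i$ and $W_v$ are at distance 1 if $v\in S_i$. Any other two wires are at distance at least 3. The point $a_i$ is at distance $\rho=\sqrt2$ from $V_i$ and at distance at least 4 from every other wire.

In the YES case, a route jumps from $a_i$ to $V_i$ at cost 2, follows $V_i$, jumps to $W_v$ at cost 1, and follows $W_v$. Each wire carries at most $B$ routes. Thus $F^*\le3n+1$.

In the NO case, put $p(V_i)=0$ for $i\in\mathcal I$ and $p(V_i)=2$ otherwise. Put $p(W_v)=1$ for covered $v$ and $p(W_v)=3$ otherwise. The prices of two wires at distance 1 differ by 1, and all other differences are at most 3. Also $\beta_i+p(V_i)=2$, and $\beta_i+p(W)\le5$ for every $W$. So (4) holds, and (5) gives

$$F^*\ge3n+2(1/e-\varepsilon)n.$$

**The layout in $\mathbb R^3\times\mathbb R^B$.** For each $i$, assign distinct standard basis vectors $u_{iv}\in\mathbb R^B$ to the elements $v\in S_i$. Put $a_i=(4i,0,3,\mathbf 0)$. The wire $W_v$ consists of the segment from $(0,4v,0,\mathbf 0)$ to $(4m,4v,0,\mathbf 0)$ and, for each $i$ with $v\in S_i$, the path

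$$(4i,4v,0,\mathbf 0)\to(4i,4v,0,u_{iv})\to(4i,4v,3,u_{iv})\to(4i,0,3,u_{iv}).$$

Then $\operatorname{dist}(a_i,W_v)=\rho=1$ if $v\in S_i$, and this distance is at least 4 otherwise.

Distinct wires are at distance at least $\sqrt2$. Indeed, outside the last segments of its paths, $W_v$ has second coordinate $4v$. It remains to compare the last segment of the path for $(i,v)$ with another wire. This segment is at distance

- at least 3 from the segments with third coordinate 0;
- at least 4 from the paths with an index $i'\ne i$;
- at least $\|u_{iv}-u_{iv'}\|=\sqrt2$ from the last two segments of a path for $(i,v')$.

In the YES case, a route jumps from $a_i$ to $W_v$ at cost 1 and follows $W_v$. Thus $F^*\le n+1$.

In the NO case, put $p(W_v)=0$ for covered $v$ and $p(W_v)=1$ otherwise. Then (4) holds, and (5) gives

$$F^*\ge n+(1/e-\varepsilon)n.$$

**Removing coincidences.** Put $\gamma=1/(2NT)$. Number the $N+J$ points and centers, and add $i\gamma/(N+J)$ to the first coordinate of the $i$-th one. They become distinct. Every point, given center and centroid moves by at most $\gamma$. So, for any partition, $\sqrt F$ changes by at most $2\gamma\sqrt N\le1$. Scaling now makes all coordinates polynomially bounded integers.

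As $n\to\infty$, the two gaps tend to $1+\frac23(1/e-\varepsilon)$ and $1+1/e-\varepsilon$. It remains to take $\varepsilon=\delta/2$ and $d_0=B+3$, and to pad with zero coordinates. ∎

## 5 A Matching Algorithm in Fixed Dimension

**Theorem 2.** *For every fixed $d$ and $\delta>0$, there is a randomized polynomial algorithm that finds a feasible solution of Problem 1 satisfying, with probability at least $2/3$,*

$$F\le(1+\delta)F^*+M/e\le(1+1/e+\delta)F^*.$$

The algorithm repeatedly improves a reference set $L$ of centers. Using $L$, it splits $\mathcal Y$ into blocks, each needing only a constant number of centers of its own. The blocks still interact through the matching of the given centers, and Lemma 2 makes this interaction submodular.

The notation of Sect. 4 is not used below. Fix a sufficiently small $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and let $\mathcal X$ be as in Lemma 3. The symbol $\mathcal O(\cdot)$ hides only absolute constants. Let $L\subseteq\mathcal X$ satisfy $|L|\le K$, and suppose $\Phi=G(L)>0$. Put $\ell_y=\operatorname{dist}(y,L\cup C)$. By (3) and Lemma 1,

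$$M\le F^*\le\Phi,\qquad\sum_y\ell_y^2\le\Phi.$$

### 5.1 A Comparison Solution

Let $\pi(x)$ be a point of $L\cup C$ nearest to $x$, and let $D(x)=\|x-\pi(x)\|$. For every $y\in\mathcal Y$,

$$D(x)\le\|y-x\|+\ell_y.\tag{6}$$

**Lemma 4.** *There are $u\in\{0,\dots,K\}$ and disjoint sets $I,U\subseteq\mathcal X$ such that:*

(1) *$|I|=K-u$ and $|U|=u-\lfloor\varepsilon u/3\rfloor$;*

(2) *$\pi$ maps $I$ injectively into $L$, and $\|o-o'\|>2D(o)$ for distinct $o,o'\in I$;*

(3) *$G(I\cup U)\le F^*+\mathcal O(\varepsilon)\Phi$.*

*Proof.* Take $O$ from Lemma 3. Let $I$ consist of those $o\in O$ for which all other points of $O\cup C$ are farther than $2D(o)$ from $o$. Put $u=K-|I|$.

For $o\in I$ we have $\pi(o)\notin C$, because $o\notin C$. If distinct $o,o'\in I$ had the same image under $\pi$, then $\|o-o'\|\le D(o)+D(o')$, which is impossible. This proves statement (2).

Each $o\in O\setminus I$ has a neighbor $\nu(o)\ne o$ in $O\cup C$ within distance $2D(o)$. A graph with out-degrees at most 1 is 3-colorable. Hence there is $W\subseteq O\setminus I$ with $|W|\ge u/3$ and $\nu(W)\cap W=\emptyset$.

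Assign each $y$ to a nearest point of $O\cup C$. Give $o\in W$ the weight $\sum(\|y-o\|+\ell_y)^2$, summed over the points assigned to it. The total weight is $\mathcal O(\Phi)$. Obtain $U$ from $O\setminus I$ by deleting the $\lfloor\varepsilon u/3\rfloor$ lightest points of $W$. Their total weight is $\mathcal O(\varepsilon)\Phi$.

By (6), a point $y$ assigned to a deleted center $o$ is within $3(\|y-o\|+\ell_y)$ of the surviving center $\nu(o)$. Inequality (2) now gives statement (3). ∎

### 5.2 Decomposition into Blocks

A *decomposition* consists of a set $Z\subseteq\mathcal X$ and a partition of $\mathcal Y$ into *blocks* $\mathcal Y_i$. Given a constant $s$, a *selection* assigns to each block a set $X_i\subseteq\mathcal X$ with $|X_i|\le s$. It is *feasible* if $|Z|+\sum_i|X_i|\le K$. Its *cost* is $\Psi(t)$, where

$$t_y=\operatorname{dist}^2(y,X_i\cup Z\cup C)\quad\text{for }y\in\mathcal Y_i.$$

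This cost is at least $G(Z\cup\bigcup_iX_i)$.

**Lemma 5.** *There are a constant $s=s(d,\varepsilon)$ and a randomized polynomial procedure with the following property. Given $L$ and the number $u$ from Lemma 4, it builds a decomposition that, with probability at least $1/2$, has a feasible selection of cost at most $F^*+\mathcal O(\varepsilon)\Phi$.*

*Proof.* The sets $I$ and $U$ are used only in the analysis.

**Enlarging $L$.** Start with $Q=L$. If $u\ge1$, keep adding points $x\in\mathcal X$ for as long as one of them decreases $A(Q)$ by more than $\varepsilon\Phi/u$. At most $u/\varepsilon$ points are added. Put $q_y=\operatorname{dist}(y,Q\cup C)\le\ell_y$. At the end, also when $u=0$,

$$|Q\setminus\pi(I)|\le2u/\varepsilon,\qquad\sum_{o\in U}\sum_y\big(q_y^2-\|y-o\|^2\big)_+\le\varepsilon\Phi.\tag{7}$$

**Random cells.** Put $\eta=\varepsilon^2/72$ and $b=\lceil(2d+1+\log_2(2/\varepsilon))/\eta\rceil$. Mark each point of $Q$ independently with probability $\eta$. Let $r(x)$ be the distance from $x$ to the union of $C$ and the marked points. The function $r$ is 1-Lipschitz.

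Choose $\alpha\in\{0,\dots,b-1\}$ and $w\in\{0,\dots,b-1\}^d$ uniformly and independently. For $k\in\mathbb Z$, put $R_k=2^{\alpha+kb}$. The $k$-th *band* is $\{x:R_{k-1}\le r(x)<R_k\}$. Cut it into *cells* by the grid cubes

$$R_k\big(w+bz+[0,b)^d\big),\qquad z\in\mathbb Z^d.$$

The points with $r=0$ form one additional, exceptional cell. The blocks are the non-empty intersections of $\mathcal Y$ with the cells.

Call a point $x$ of the $k$-th band *safe* if $R_{k-1}\le\varepsilon r(x)$, $2r(x)<R_k$, and $x+[-R_k,R_k]^d$ lies in one grid cube of this band. Otherwise call it *unsafe*. By the Lipschitz property,

$$\text{the cell of a safe point }x\text{ contains all }x'\text{ with }\|x'-x\|\le(1-\varepsilon)r(x).\tag{8}$$

Fix the marks and a point $x$ with $r(x)>0$. The first two conditions can fail only if some $R_k$ lies in $(\varepsilon r(x),2r(x)]$. This has probability at most $(1+\log_2(2/\varepsilon))/b$. Given $\alpha$, the third condition fails with probability at most $2d/b$. So any fixed point is unsafe with probability at most $\eta$.

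**The set $Z$.** Let $Z$ consist of the points of $Q$ that are marked, are unsafe, or lie in a cell with more than $s_0$ points of $Q$. Since $r^2$ is rational on $\mathcal Y\cup Q$, the blocks and $Z$ are computable in polynomial time. We claim that, for a suitable constant $s_0=s_0(d,\varepsilon)$,

$$\Pr[q\in Z]\le3\eta\quad\text{for each }q\in Q.\tag{9}$$

Reveal the marks in order of distance from $q$ until a marked point appears or $Q$ is exhausted. This determines $r(q)$ and reveals at most $1/\eta$ points in expectation.

Suppose that $q$ is unmarked, so $r(q)>0$. Its cell lies in the cube of half-side $b2^br(q)$ centered at $q$, and $r>2^{-b}r(q)$ throughout the cell. Split this cube into $\Lambda=\Lambda(d,b)$ subcubes of diameter at most $2^{-b}r(q)$. A subcube that meets the cell contains no marked point. So a subcube with $n$ unrevealed points contributes, in expectation, at most $n(1-\eta)^n\le1/\eta$ of them to the cell.

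Thus the number of points of $Q$ in the cell, counted as zero when $q$ is marked, has expectation at most $(\Lambda+1)/\eta$. Markov's inequality with $s_0=\lceil(\Lambda+1)/\eta^2\rceil$ gives (9).

**The selection.** For the exceptional cell, take the empty set. For any other cell $P$, let $X_P$ be the union of

- (a) the points $o\in I\cap P$ with $\pi(o)\notin Z$;
- (b) the set $U\cap P$ if $|U\cap P|\le s_0$, and the set $(Q\setminus Z)\cap P$ otherwise.

Since $|(Q\setminus Z)\cap P|\le s_0$, part (b) has at most $\min(s_0,|U\cap P|)$ points.

Consider $o$ in part (a). If $D(o)\le r(o)/3$, then $r(\pi(o))\ge2D(o)$. As $\pi(o)$ is safe, (8) gives $\pi(o)\in(Q\setminus Z)\cap P$. So there are at most $s_0$ such points $o$. Let $P$ lie in the $k$-th band. By Lemma 4, the other points of part (a) are pairwise farther apart than $2R_{k-1}/3$. They lie in a cube of side $b2^bR_{k-1}$, so their number is bounded in terms of $d$ and $b$. Hence $|X_P|\le s$ for a constant $s(d,\varepsilon)$.

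**Feasibility.** Each point of $Z\cap\pi(I)$ replaces one point of $I$. Therefore

$$|Z|+\sum_P|X_P|\le K-\lfloor\varepsilon u/3\rfloor+|Z\setminus\pi(I)|.$$

By (7) and (9), the last term has expectation at most $\varepsilon u/12$. With probability at least $3/4$ it is at most $\varepsilon u/3$, and hence, being an integer, at most $\lfloor\varepsilon u/3\rfloor$.

**Cost.** Fix $y$ and let $P$ be its cell. Let $o$ and $q$ be points nearest to $y$ in $I\cup U\cup C$ and in $Q\cup C$, respectively. Put

$$o_y=\|y-o\|,\qquad\sigma_y=o_y+\ell_y,\qquad f_y=\operatorname{dist}(y,X_P\cup Z\cup C).$$

Let $m_y=\max(o_y,q_y)$ if $o\in U$, and $m_y=o_y$ otherwise. We always have $f_y\le r(y)$. If $r(y)=0$ or $o\in C$, then $f_y\le o_y$. In the remaining case we prove two bounds.

*First bound: $f_y\le6\sigma_y$ always.* We may assume $r(y)>6\sigma_y$. Put $z=\pi(o)$ if $o\in I$, and $z=q$ if $o\in U$. In both cases $\|o-z\|\le\sigma_y$ and $\|y-z\|\le2\sigma_y$. Hence $r(z)>4\sigma_y$, and so $z\in Q$. If $z\in Z$, the bound follows. Otherwise $z$ is safe, and (8) puts $y$, $o$ and $z$ in the same cell. Then $X_P$ contains $o$ or $z$, and the bound follows again.

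*Second bound: $f_y\le m_y/(1-\varepsilon)$, provided that $y$ is safe and, if $o\in I$, that $\pi(o)\notin Z$.* We may assume $m_y\le(1-\varepsilon)r(y)$. Then $o\in P$ by (8). If $o\in I$, then $o\in X_P$. If $o\in U$, then also $q\in P$, and $X_P\cup Z$ contains $o$ or $q$. In either case $f_y\le m_y$.

The proviso of the second bound fails with probability at most $4\eta$. Consequently,

$$\mathbb E\sum_y(f_y^2-o_y^2)_+\le\sum_y\Big(\frac{m_y^2}{(1-\varepsilon)^2}-o_y^2\Big)+144\eta\sum_y\sigma_y^2=\mathcal O(\varepsilon)\Phi.$$

Here we used $\sum_y(m_y^2-o_y^2)\le\varepsilon\Phi$, which follows from (7), and $\sum_yo_y^2\le G(I\cup U)=\mathcal O(\Phi)$.

By Markov's inequality and (2), the selection costs at most $G(I\cup U)+\mathcal O(\varepsilon)\Phi$ with probability at least $3/4$. Together with feasibility and Lemma 4, this proves the lemma. ∎

### 5.3 Finding a Selection

**Lemma 6.** *Suppose that a decomposition has a feasible selection of cost $\Psi^*\le2\Phi$. For fixed $s$ and $\varepsilon$, a randomized polynomial procedure finds, with probability at least $1/2$, a feasible selection of cost at most $\Psi^*+M/e+\mathcal O(\varepsilon)\Phi$.*

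*Proof.* A *configuration* is a pair $g=(i,X)$ with $X\subseteq\mathcal X$ and $|X|\le s$. Its *size* is $|g|=|X|$. There are polynomially many configurations.

Let $t^g_y=\operatorname{dist}^2(y,X\cup Z\cup C)$ for $y\in\mathcal Y_i$, and $t^g_y=0$ elsewhere. Put $a(g)=\sum_yt^g_y$. For a set $S$ of configurations, put

$$a(S)=\sum_{g\in S}a(g),\qquad t^S=\bigvee_{g\in S}t^g,\qquad h(S)=H(t^S),$$

where $t^\emptyset=0$. We have $t^{S\cup S'}=t^S\vee t^{S'}$ and $t^{S\cap S'}\le t^S\wedge t^{S'}$. So, by Lemma 2, $h$ is nondecreasing and submodular, $h(\emptyset)=0$, and $h\le M$. A selection is a set $S$ with one configuration per block, and its cost is

$$a(S)+M-h(S).\tag{10}$$

**Enumeration.** Let $S^*$ be the assumed selection. By (10), $a(S^*)\le2\Phi$. Call $g$ *heavy* if $a(g)>\tau=\varepsilon^2\Phi/s$. Then $S^*$ has at most $2s/\varepsilon^2$ heavy configurations.

By trying all possibilities, we may assume that we know these configurations and a number $\bar a\in[a(S^*),a(S^*)+\varepsilon\Phi]$. In a block where $S^*$ is heavy, *allow* only its configuration. In the other blocks, allow all configurations that are not heavy.

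Put $K'=K-|Z|$. Let $\Pi$ be the polytope of vectors $z\ge0$, indexed by the allowed configurations, that sum to 1 on each block and satisfy

$$\sum_g|g|z_g\le K',\qquad\sum_ga(g)z_g\le\bar a.$$

It contains the indicator vector $\mathbf 1_{S^*}$.

**Continuous greedy.** We recall the argument of [12,13]. Let $\hat h(z)$ be the expected value of $h$ on a random set containing each $g$ independently with probability $z_g$. Let $n$ be the number of allowed configurations and $T=n^2/\varepsilon$.

Starting from $z=0$, perform $T$ steps $z:=z+v/T$, where $v\in\Pi$ maximizes $\langle\nabla\hat h(z),v\rangle$ up to an additive $\varepsilon M$. Since $0\le h\le M$, sampling and linear programming implement all steps in polynomial time with probability at least $3/4$.

Monotonicity and submodularity give $\langle\nabla\hat h(z),\mathbf 1_{S^*}\rangle\ge h(S^*)-\hat h(z)$. The second partial derivatives of $\hat h$ are at most $M$ in absolute value. So each step increases $\hat h$ by at least $(h(S^*)-\hat h(z)-2\varepsilon M)/T$. The final vector $z$ lies in $\Pi$ and satisfies

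$$\hat h(z)\ge(1-1/e)h(S^*)-2\varepsilon M.\tag{11}$$

**Rounding.** Independently in each block, draw two independent configurations $g,g'$ from the distribution $z$. With probability $1-\varepsilon$ keep $g$. Otherwise keep one of the two with the smaller size. This gives a selection $S$ whose marginals $z'$ satisfy $(1-\varepsilon)z\le z'\le(1+\varepsilon)z$. Hence

$$\mathbb E\,a(S)\le(1+\varepsilon)\bar a,\qquad\mathbb E\,h(S)\ge\hat h(z')\ge(1-\varepsilon)\hat h(z).\tag{12}$$

To see that $\mathbb E\,h(S)\ge\hat h(z')$, change the sampling rule one block at a time. With the set $R$ chosen in the other blocks fixed, taking exactly one configuration gains $\sum_gz'_g(h(R\cup\{g\})-h(R))$ in expectation. By submodularity, independent inclusion gains no more. The last inequality in (12) follows from monotonicity and from the concavity of $\hat h$ along nonnegative directions.

**Restoring feasibility.** Let $\Delta_i=\mathbb E\big||g|-|g'|\big|$ for the two draws in block $i$, and let $\Delta=\sum_i\Delta_i$. The size of the configuration kept in block $i$ has mean $\mathbb E|g|-\varepsilon\Delta_i/2$. Its variance is at most $(1+\varepsilon)\operatorname{Var}|g|\le s\Delta_i$. So the total size $\kappa$ of $S$ satisfies

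$$\mathbb E\kappa\le K'-\varepsilon\Delta/2,\qquad\operatorname{Var}\kappa\le s\Delta.$$

If $\Delta=0$, then $\kappa\le K'$. Otherwise, the inequality $(x-c)_+\le x^2/(4c)$ for $c>0$ gives

$$\mathbb E(\kappa-K')_+\le\frac{\operatorname{Var}\kappa}{2\varepsilon\Delta}\le\frac{s}{2\varepsilon}.$$

While $\kappa>K'$, some block has an allowed configuration smaller than its current one, because $S^*$ is feasible. Switch to it. This block has more than one allowed configuration, so none of them is heavy. By (2), the switch raises the cost by at most $\tau$. At most $(\kappa-K')_+$ switches are made, at a total expected cost of at most $\varepsilon\Phi/2$.

By (10)–(12), the resulting feasible selection has expected cost at most

$$\Psi^*+h(S^*)/e+\mathcal O(\varepsilon)\Phi\le\Psi^*+M/e+\mathcal O(\varepsilon)\Phi.$$

By Markov's inequality, the best of $\mathcal O(1/\varepsilon)$ independent roundings costs at most $1+\varepsilon$ times this bound with probability at least $3/4$. ∎

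### 5.4 The Algorithm

*Proof of Theorem 2.* We have $F^*=0$ exactly when $C\subseteq\mathcal Y$ and $N=K+J$, and then the solution is immediate. Otherwise proceed as follows.

**Step 0.** Construct $\mathcal X$ and put $L:=\emptyset$.

**Step 1.** For each $u=0,\dots,K$, build a decomposition by Lemma 5 and apply the procedure of Lemma 6 to it. For each feasible selection found, record the set $Z\cup\bigcup_iX_i$. Repeat this step independently polynomially many times.

**Step 2.** Replace $L$ by the set with the least value of $G$ among $L$ and the recorded sets. Return to Step 1 until the prescribed number of rounds is completed.

**Step 3.** Convert $L$ into a partition by Lemma 1.

Let $\Phi_i$ be the value of $G(L)$ after $i$ rounds. By Lemmas 5 and 6, there is an absolute constant $c$ such that, except with exponentially small probability,

$$\Phi_{i+1}\le F^*+M/e+c\varepsilon\Phi_i.$$

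Take $\varepsilon$ so small that $c\varepsilon\le1/2$; this also ensures the hypothesis $\Psi^*\le2\Phi$ of Lemma 6. Then

$$\Phi_i\le\frac{F^*+M/e}{1-c\varepsilon}+2^{-i}\Phi_0.$$

Both $\Phi_0$ and $F^*$ are positive rationals of polynomial bit length. So the last term is at most $\varepsilon F^*$ after polynomially many rounds. Since $M\le F^*$, the result is at most $F^*+M/e+\mathcal O(\varepsilon)F^*$. It remains to choose $\varepsilon$ small in terms of $\delta$. ∎

*Remark.* Suppose that the clusters $\mathcal D_j$ may be empty. The same proof then applies with $\Psi(t)=\sum_yt_y$, $M=0$ and $H=0$, the zero-cost case being $|\mathcal Y\setminus C|\le K$. It gives a randomized approximation scheme. Thus the hardness in Theorem 1 comes from the requirement that every given center receive a point.

## 6 Conclusion

Unless P = NP, the polynomial solvability of Problem 1 on a line does not extend to $\mathbb R^3$ even in the weak form of an approximation scheme. Unless NP ⊆ BPP, the threshold of randomized polynomial approximability over all fixed dimensions is exactly $1+1/e$.

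We have not determined the threshold in any single dimension $d\ge2$. For each $d\ge3$, under the same assumption, it lies between $1+2/(3e)$ and $1+1/e$, and it tends to the latter value as $d$ grows. Our layouts need a third coordinate to keep the wires apart, and we do not know whether the planar case admits a PTAS.
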